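\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Semi-Quantitative Group Testing\\ with a Growing Number of Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-quantitative group testing (SQGT), a test adds the $q$-ary sample amounts of the positives and quantizes the sum to $Q$ levels. Emad and Milenkovic found the capacity for a fixed number $m$ of positives among $N$ subjects. We treat $m\to\infty$ with $m=N^{\theta+o(1)}$, $0\le\theta<1$, for every fixed alphabet and quantizer, under non-adaptive testing and vanishing average error. We give a multi-letter formula $C(\theta)$ and achieve every lower rate with decoding time $O(N\ln^2N)$. No design exceeds $C(\theta)$ when $\theta\le1/2$, and no design with i.i.d.\ columns exceeds it for any $\theta<1$. With optimized thresholds, the capacity over all designs is $\ln Q$ for every $\theta<1$. For binary matrices, equidistant thresholds of fixed step at least two, and $\theta$ close to one, our codes use $\Omega(Q)$ times fewer tests than any design with light columns and small overlaps between tests.
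\end{abstract}

\section{Introduction}
Group testing (GT) locates $m$ positives among $N$ subjects by examining pools of subjects. In the conventional model~\cite{D43}, a test only tells whether its pool contains a positive. Emad and Milenkovic~\cite{EM12,EM14} introduced semi-quantitative group testing (SQGT) to describe devices of limited precision. Subjects may enter a pool in different amounts, and the device reports which of $Q$ intervals contains the total amount of positive material.

Following Malyutov~\cite{M78} and Atia and Saligrama~\cite{AS12}, Theorem~1 of~\cite{EM12} shows that, for \emph{fixed} $m$, the information that can be gained per test equals the largest entropy of one test outcome. A second obstacle appears when $m$ grows. A positive may be \emph{masked}, meaning that its removal changes no outcome, and the design must prevent this for all $m$ positives at once.

General information theoretic bounds for i.i.d.\ matrices and growing $m$ are given in~\cite{SC17}. For conventional GT with $m=N^\theta$, Coja-Oghlan et al.~\cite{CGHL21} determined the optimal number of tests over all designs and attained it in polynomial time. For binary amounts and one threshold, van der Hofstad et al.~\cite{HMR26} proved a lower bound for the constant-column design, and a polynomial-time scheme matching it was found in~\cite{SPOT26}. Tran et al.~\cite{TMS26} proved a masking bound for nearly regular designs with small overlaps between tests. In these sharp results, the answer is determined by the statistics of a single test.

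We extend the capacity theorem to growing $m$ for every fixed alphabet and quantizer, and find that single tests no longer suffice. Our formula $C(\theta)$ optimizes over finite blocks of overlapping tests, together with a random background that is shared by many copies of the block. Every rate below $C(\theta)$ is achievable in nearly linear decoding time. The converse holds for all designs if $\theta\le1/2$. For $\theta>1/2$ it holds for all designs with i.i.d.\ columns, whatever the column distribution. For arbitrary designs with $\theta>1/2$ we prove explicit upper bounds, which we do not show to be tight in general.

The construction adapts the spatial coupling, seeding and cleaning steps of~\cite{CGHL21,SPOT26}, and uses likelihood scores as in separate decoding of items~\cite{SC18}. Converses based on masked subjects and correlation inequalities appear in~\cite{A19,CGHL21}. For general quantizers, masking is not a monotone event, which is the difficulty noted in~\cite{HMR26,TMS26}. We use a variance bound that needs no monotonicity, and we turn the design itself into a block.

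Section~\ref{sec:model} fixes the model, and Section~\ref{sec:capacity} states and evaluates the capacity results. Section~\ref{sec:converse} proves the converses, and Section~\ref{sec:construction} constructs the codes.

\section{Semi-quantitative Group Testing}\label{sec:model}
We write $[k]=\{0,\dots,k-1\}$ and use natural logarithms. A Poisson variable of mean $\lambda$ is denoted by $\Po(\lambda)$, and ``w.h.p.'' means with probability $1-o(1)$.

Fix integers $q,Q\ge2$ and integer thresholds $1\le\eta_1<\dots<\eta_{Q-1}=L$. The quantizer $f(z)=|\{r:\eta_r\le z\}|$ acts on vectors coordinatewise. Subject $i$ has a column $\x_i\in[q]^n$, whose entry $x_{k,i}$ is its amount in test $k$. The set $\D$ of positives is a uniformly random $m$-subset of the subjects. The decoder knows $m$ and the columns, and observes
\begin{equation}
\y=f\Big(\sum_{i\in\D}\x_i\Big).
\end{equation}
Throughout, $m,N\to\infty$ and $\ln m/\ln N\to\theta\in[0,1)$.

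\begin{defin}
A \emph{design} is a sequence of test matrices, possibly random but independent of $\D$. It is \emph{reliable} if some decoder returns $\D$ w.h.p. It has \emph{rate} $R>0$ if
\begin{equation}\label{rate}
n\le(1+o(1))\,m\ln(N/m)/R.
\end{equation}
It is \emph{column-i.i.d.} if its columns are drawn independently from one distribution on $[q]^n$, which may depend on $N$ in any way. A deterministic design is \emph{spread} if each column has at most $\ln^4N$ non-zero entries and any two tests share at most $N^{1-\delta}/m$ subjects, for some fixed $\delta>0$.
\end{defin}

Our rate is measured in nats per test. For fixed $m$, it would be $m$ times the rate used in~\cite{EM12}.

We use three standard facts. The Efron--Stein inequality~\cite{BLM13} states that $\mathrm{Var}\,Z\le\sum_j\E(Z-Z_j)^2$ if $Z$ and the $Z_j$ are functions of independent variables and $Z_j$ does not depend on the $j$th one. The Harris inequality~\cite{BLM13} states that increasing events of independent variables are positively correlated. Le Cam's bound states that if each of $a$ independent trials falls into one of several categories with total probability at most $\epsilon$, then the category counts are within total variation distance $a\epsilon^2$ of independent Poisson variables with the same means.

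\section{Capacity of SQGT}\label{sec:capacity}
For a finite measure $\nu$ on $[q]^b$, let $\bs_\nu=\sum_{\x}Z_{\x}\x$, where the $Z_{\x}\sim\Po(\nu(\x))$ are independent. Sums attached to different measures are taken to be independent.

\begin{defin}
A \emph{block} $\B=(b,\nu,\beta)$ consists of an integer $b\ge1$ and two finite measures on $[q]^b$. We call $\bs_\beta$ its \emph{offset}. Put
\[
\pi(\x|\bc)=P\big(f(\bc+\bs_\nu+\x)=f(\bc+\bs_\nu)\big).
\]
The \emph{information} and the \emph{masking exponent} of $\B$ are
\begin{align}
I(\B)&=\frac1b\,H\big(f(\bs_\beta+\bs_\nu)\,\big|\,\bs_\beta\big),\\
M(\B)&=\frac1b\sum_{\x:\nu(\x)>0}\nu(\x)\,\E\ln\frac1{\pi(\x|\bs_\beta)}.
\end{align}
The block is \emph{simple} if $\beta=0$ and every column in the support of $\nu$ has at most one non-zero entry.
\end{defin}

\begin{remark}\label{rem:basic}
An offset matters only through its coordinatewise minimum with $L$, which takes finitely many values. If $\nu(\x)>0$, then $\pi(\x|\bc)\ge P(Z_{\x}\ge L)>0$. Hence $I$ and $M$ are finite, and continuous in the positive weights of $\nu$. If $M=0$, adding a column never changes the outcome, so $I=0$. Placing blocks on disjoint coordinates averages $I$ and $M$, with weights proportional to the sizes $b$. In particular, a simple block is a mixture of single tests.
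\end{remark}

\begin{defin}
Let
\begin{equation}\label{cap}
C(\theta)=\sup_{\B}\ \min\Big\{I(\B),\ \frac{1-\theta}{\theta}M(\B)\Big\},
\end{equation}
where the second entry is omitted if $\theta=0$. Let $C_1(\theta)$ be the same supremum over simple blocks.
\end{defin}

\begin{theorem}\label{thm:main}
Fix $q$, the quantizer, and $\theta\in[0,1)$.

(i) Every $0<R<C(\theta)$ is the rate of a reliable column-i.i.d.\ design whose decoder uses $O(N\ln^2N)$ operations.

(ii) Suppose that a reliable design has rate $R$. If $\theta\le1/2$, or if the design is column-i.i.d., then $R\le C(\theta)$.
\end{theorem}

The blocks in~\eqref{cap} have unbounded size, and we have no general procedure for evaluating the supremum. The next theorem supplies explicit bounds. Define
\[
I^*=\max_\nu H(f(\bs_\nu)),\quad
M_L=\sup_{\lambda>0}\lambda\ln\frac1{P(\Po(\lambda)\ge L)},
\]
where $\nu$ ranges over measures on $\{1,\dots,q-1\}$. The maximum exists because the entropy is continuous in $\nu$ and tends to zero as the mass of $\nu$ grows. The quantity $I^*$ is the Poisson analogue of the maximal outcome entropy in~\cite{EM12}.

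\begin{theorem}\label{thm:explicit}
Fix $q$, the quantizer, and $\theta\in[0,1)$.

(i) Every reliable design of rate $R$ satisfies $R\le I^*$ and $\theta R\le(1-\theta)M_L$.

(ii) If $\theta>0$, the supremum of the rates of reliable spread designs is $C_1(\theta)$.
\end{theorem}

Both theorems are proved in Sections~\ref{sec:converse} and~\ref{sec:construction}. For $q=Q=2$, restricting~\eqref{cap} to $b=1$ and $\beta=0$ gives the rate of~\cite{HMR26,SPOT26}. If also $L=1$, the test with $\nu(1)=\ln2$ attains both $I^*=\ln2$ and $M_1=\ln^22$, and we recover the capacity found in~\cite{CGHL21}.

We next give a range in which the entropy formula survives. We also evaluate the capacity when the thresholds are design parameters, as they are in the definition used in~\cite{EM12}.

\begin{prop}
(i) Let $\B^*$ be a single test with $\beta=0$ that attains $I^*$, and let $\theta_0=M(\B^*)/(M(\B^*)+I^*)$. Then $\theta_0>0$, and for $\theta\le\theta_0$ the capacity over all designs is $C(\theta)=I^*$.

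(ii) For all $q,Q\ge2$ and $\theta<1$, the supremum of the reliable rates over all thresholds and all designs is $\ln Q$.
\end{prop}
\begin{proof}
Part (i) follows from Remark~\ref{rem:basic} and Theorems~\ref{thm:main}(i) and~\ref{thm:explicit}(i). For (ii), the upper bound is $I^*\le\ln Q$. For the lower bound, take a single test with mass $\lambda$ on the amount $1$. Let $\eta_r=\lceil\lambda+z_r\sqrt\lambda\rceil$, where $z_r$ is the standard normal quantile of order $r/Q$. As $\lambda\to\infty$, the central limit theorem gives $I\to\ln Q$. Stirling's formula gives $M\ge\lambda P(\Po(\lambda)=\eta_1-1)=\Omega(\sqrt\lambda)$.
\end{proof}

For equidistant thresholds, blocks can be far better than single tests.

\begin{prop}\label{prop:equi}
Let $\eta_r=r\eta$ for $1\le r<Q$, and let $\theta>0$. There is $\kappa>0$, depending only on $\eta$, such that
\[
C(\theta)\ge\kappa\min\Big\{I^*,\frac{1-\theta}\theta M_L\Big\}.
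\]
Moreover, $L^2/e^2\le M_L\le2L^2$. If $q=2$ and $\eta\ge2$, then $C_1(\theta)\le4L(1-\theta)/\theta$.
\end{prop}
\begin{proof}
Take $b=\eta$. Let $\nu$ put mass $\lambda$ on the all-ones column $\mathbf 1$, and let $\beta$ put mass one on each unit vector. With a positive probability that depends only on $\eta$, the offset is $\bc=(0,1,\dots,\eta-1)$. For every integer $0\le z<L$, one of $z+1,\dots,z+\eta$ is a threshold. Thus $\pi(\mathbf 1|\bc)=P(\Po(\lambda)\ge L)$, and a suitable $\lambda$ gives $M\ge2\kappa M_L$ for some $\kappa=\kappa(\eta)\in(0,1/2]$. Adjoining $\eta$ copies of $\B^*$ proves the first claim.

Let $Z\sim\Po(\lambda)$. For $\lambda=L/e^2$, we have $P(Z\ge L)\le\lambda^L/L!\le e^{-L}$, so $M_L\ge L^2/e^2$. For $\lambda\le L$, we have $P(Z\ge L)\ge e^{-\lambda}(\lambda/L)^L$. For $\lambda>L$, we have $P(Z\ge L)\ge1/2$, so $-\ln P(Z\ge L)\le2P(Z<L)$. Together with
\begin{equation}\label{sizebias}
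\lambda P(Z<L)=\E[Z1_{\{Z\le L\}}]\le L,
\end{equation}
these bounds give $M_L\le2L^2$.

Finally, consider a single binary test without offset. Here $1-\pi=P(Z\in\mathcal Z)$, where $\mathcal Z=\{\eta-1,2\eta-1,\dots,L-1\}$ contains neither zero nor two consecutive integers. By unimodality, all but at most one element of $\mathcal Z$ can be matched to distinct neighbors outside $\mathcal Z$ that are at least as likely. The remaining element has probability at most $1/e$. Hence $\pi\ge(1-1/e)/2>1/4$, and~\eqref{sizebias} gives $M\le4\lambda(1-\pi)\le4L$.
\end{proof}

\begin{remark}
For equidistant thresholds, the optimal number of tests over all designs is therefore of order
\[
\frac{m\ln(N/m)}{I^*}+\frac{m\ln m}{Q^2}
\]
for every $\theta<1$, with constants depending only on $\eta$. Binary spread designs with $\eta\ge2$ need at least $(1-o(1))m\ln m/(4\eta Q)$ tests. They thus lose a factor of order $Q$ when $\theta$ is close enough to one. Repeating a pool at several thresholds is used in~\cite{TMS26}, where thresholds are selectable, and shifting a threshold with known positives is noted in~\cite{HMR26}. Our offsets require neither resource.
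\end{remark}

\section{Masked Subjects and Converse Bounds for SQGT}\label{sec:converse}
Consider a reliable design of rate $R$. After adding empty tests, we may assume equality in~\eqref{rate}.

We first fix a deterministic list of $\hat N$ columns. In the column-i.i.d.\ case of Theorem~\ref{thm:main}(ii), draw $\hat N=\max\{N,m^2\}$ independent columns. Sampling $N$ of them without replacement reproduces the design, so we may fix a list for which the error probability still vanishes. In all other cases, fix a reliable realization of the design and put $\hat N=N$. Either way, the subjects form a uniform $N$-subset $\mathcal V$ of the indices of the list, known to the decoder, and $\D$ is a uniform $m$-subset of $\mathcal V$. Set
\[
p=m/\hat N,\quad w=\ln^2m,\quad d=w^2\ln N,\quad\xi=w^{-4}.
\]
Note that $\ln(1/p)=\Theta(\ln N)$.

A test is \emph{crowded} if more than $w/p$ columns of the list are non-zero in it. Let $\x_i'$ be $\x_i$ with its crowded entries replaced by zeros, and let $\T(i)$ be the support of $\x_i'$. An index $i$ is \emph{heavy} if $|\T(i)|>d$, and \emph{light} otherwise. There are at most $nw/(pd)=O(\hat N/w)$ heavy indices.

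Let $\Pi_1,\dots,\Pi_{\hat N}$ be independent Poisson variables of mean $p_1=(1-\xi)p$, and let $\D_1=\{i:\Pi_i\ge1\}$. We generate $\D$ from $\D_1$ by adding or deleting uniformly random indices until the size is $m$. We then complete $\D$ to $\mathcal V$ at random. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{sprinkle}
\xi m/2\le m-|\D_1|\le2\xi m.
\end{equation}
The expected number of indices with $\Pi_i\ne1_{\{i\in\D\}}$ is $O(\xi m+pm+\sqrt m)=O(\xi m)$. By symmetry, each index has this property with probability $O(\xi p)$. A crowded test contains at least $L$ members of $\D_1$, except with probability $e^{-\Omega(w)}$.

Define the block $\B=(n,\nu,\beta)$ by placing mass $p_1$ on $\x_i'$ for each $i$, in $\nu$ if $i$ is light and in $\beta$ if $i$ is heavy. Then $\bs=\sum_i\Pi_i\x_i'$ realizes $\bs_\beta+\bs_\nu$.

\begin{prop}\label{prop:entropy}
We have $I^*\ge H(f(\bs))/n\ge I(\B)\ge R-o(1)$.
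\end{prop}
\begin{proof}
Subadditivity of entropy gives the first inequality, and conditioning gives the second. By Fano's inequality,
\[
H(\y)\ge H(\y|\mathcal V)\ge(1-o(1))\ln\tbinom Nm\ge(R-o(1))n.
\]
For an uncrowded test, $y_k\ne f(s_k)$ with probability $O(\xi w)=o(1)$. For a crowded test, $y_k\ne Q-1$ with probability $o(1)$. Both estimates are uniform in $k$, so $H(\y|f(\bs))=o(n)$. Finally, $H(\bs_\beta)$ is at most the entropy of the heavy $\Pi_i$, which is $O((\hat N/w)\,p\ln(1/p))=o(n)$. Therefore $nI(\B)\ge H(f(\bs))-H(\bs_\beta)\ge(R-o(1))n$.
\end{proof}

This proves both converses for $\theta=0$. For the rest of the section let $\theta>0$, so that $\ln N=O(\ln m)$ and $\xi dw=o(1)$.

For light $i$, let $\Gamma(i)$ consist of $i$ and all light $j$ with $\T(j)\cap\T(i)\ne\emptyset$. This relation is symmetric, and $|\Gamma(i)|\le G:=2dw/p$. Let $A_i$ be the event that
\[
\Pi_i=0,\quad\max_{j\in\Gamma(i)}\Pi_j\le1,\quad f(\bs+\x_i')=f(\bs).
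\]
Let $a_i$ be its conditional probability given the heavy $\Pi_j$. Under this conditioning, $A_i$ depends only on $(\Pi_j)_{j\in\Gamma(i)}$.

\begin{prop}\label{prop:mask}
For every fixed $\rho\in(0,1)$, w.h.p.\ only $o(\hat N)$ light indices have $a_i>m^{-\rho}$.
\end{prop}
\begin{proof}
Suppose not. Then for some $\epsilon>0$, along a subsequence, there are at least $2\epsilon\hat N$ such indices with probability at least $\epsilon$. Discard each $i$ for which a test in $\T(i)$ contains a heavy $j$ with $\Pi_j\ge2$. The expected number discarded is at most $\hat NGp^2=o(\hat N)$. So, with probability at least $\epsilon/2$, a set $\mathcal J$ of at least $\epsilon\hat N$ indices remains. Condition on heavy variables for which this happens.

\textbf{Step 1:} We show that many indices are masked. Let $\U=\{i\in\mathcal J:A_i\text{ occurs}\}$ and $Z=|\U|$. Then $\E Z\ge\epsilon\hat Nm^{-\rho}$. For light $j$, let $Z_j$ and $A_{i,j}$ denote $Z$ and $A_i$ evaluated with $\Pi_j$ set to zero. We have $|Z-Z_j|\le G$ and
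\[
|Z-Z_j|\le1_{\{\Pi_j\ge1\}}\sum_{i\in\mathcal J\cap\Gamma(j)}(1_{A_i}+1_{A_{i,j}}).
\]
The event $A_{i,j}$ is independent of $\Pi_j$, and $e^{-p_1}P(A_{i,j})\le a_i$. The Efron--Stein inequality now gives
\[
\mathrm{Var}\,Z\le G\sum_{i\in\mathcal J}\Big(\E\big[|\D_1\cap\Gamma(i)|1_{A_i}\big]+2pGa_i\Big).
\]
The binomial variable $|\D_1\cap\Gamma(i)|$ has mean at most $pG$. It exceeds $6pG$ with probability at most $2^{-6pG}=N^{-\omega(1)}$. Hence $\mathrm{Var}\,Z\le8pG^2\,\E Z+o(1)$. Since $pG^2=\hat Nm^{-1+o(1)}=o(\E Z)$, w.h.p.
\begin{equation}\label{many}
|\U|\ge\epsilon\hat Nm^{-\rho}/2.
\end{equation}

\textbf{Step 2:} We exchange two masked subjects. Since $ne^{-\Omega(w)}=o(1)$, w.h.p.\ every crowded test contains at least $L$ members of $\D_1$. With overall probability at least $\epsilon/3$, this holds together with~\eqref{sprinkle} and~\eqref{many}. Condition on such values of all the $\Pi_j$. Then $\D_2=\D\setminus\D_1$ is a uniform subset, of given size, of the complement of $\D_1$. This complement contains $\U$.

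Call $i\in\U$ \emph{clean} if no test in $\T(i)$ contains a member of $\D_2\setminus\{i\}$. Whether or not we condition on $i\in\D_2$, the index $i$ fails to be clean with probability $O(\xi pG)=o(1)$. The variable $|\U\cap\D_2|$ is hypergeometric with mean $\Omega(\xi m^{1-\rho})\to\infty$. By the inequalities of Chebyshev and Markov, w.h.p.\ some $i\in\U\cap\D_2$ is clean. Also, w.h.p.\ at least half of $\U$ is clean and lies outside $\D$. As $Nm^{-\rho}\to\infty$, w.h.p.\ one such index $j$ belongs to $\mathcal V$.

Replace $i$ by $j$ in $\D$. Crowded tests keep the outcome $Q-1$. The sets $\T(i)$ and $\T(j)$ are disjoint, because $j$ is clean. In a test $k$ of either set, no index has multiplicity above one, so $\D\setminus\{i\}$ contributes exactly $s_k$. By $A_i$ and $A_j$, these tests also keep their outcomes.

Thus, with probability at least $\epsilon/3-o(1)$, two $m$-subsets of $\mathcal V$ are consistent with $\y$. Given $\mathcal V$ and $\y$, all consistent subsets are equally likely. This contradicts reliability.
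\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Either hypothesis gives $p\le m^{-1+o(1)}$. For light $i$, it follows that
\begin{equation}\label{double}
\pi(\x_i'|\bs_\beta)\le a_i+p+Gp^2\le a_i+m^{-1+o(1)}.
\end{equation}
All terms in the definition of $M$ are non-negative. Proposition~\ref{prop:mask}, with $\rho$ arbitrarily close to one, therefore gives
\[
nM(\B)=p_1\sum_{i\text{ light}}\E\ln\frac1{\pi(\x_i'|\bs_\beta)}\ge(1-o(1))\,m\ln m.
\]
That is, $(1-\theta)M(\B)/\theta\ge R-o(1)$. With Proposition~\ref{prop:entropy}, this yields $C(\theta)\ge R$.
\end{proof}

\begin{remark}
The hypothesis of Theorem~\ref{thm:main}(ii) is used only in~\eqref{double}. A Poisson sum may use an index twice, whereas $\D$ cannot. For an arbitrary design with $\theta>1/2$, we have not shown that this difference is negligible.
\end{remark}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:explicit}]
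Here $\hat N=N$, and $R\le I^*$ by Proposition~\ref{prop:entropy}. For an uncrowded test $k$, let $\lambda_k$ be $p_1$ times the number of its light members. At most $n/(p_1w)=o(N)$ light indices lie in such a test with $\lambda_k<1/w$. Let $i$ be any other light index.

Condition on the first two requirements of $A_i$. They hold with probability $1-N^{-\Omega(1)}$, and the $\Pi_j$ remain independent. The third requirement holds if every test in $\T(i)$ has at least $L$ light members in $\D_1$. For test $k$, this increasing event has probability $P(\Po(\lambda_k)\ge L)\pm N^{-\Omega(1)}$, and the main term is $\Omega(w^{-L})$. As $|\T(i)|\le d$, the Harris inequality gives
\begin{equation}\label{harris}
\ln\frac1{a_i}\le o(1)+\sum_{k\in\T(i)}\ln\frac1{P(\Po(\lambda_k)\ge L)}.
\end{equation}
Multiply by $p_1$, sum over $i$, and apply Proposition~\ref{prop:mask}. We obtain $(1-o(1))m\ln m\le nM_L$, which proves (i).

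A spread design has no heavy indices. In this case, condition also on $\Pi_j=0$ for every $j$ that lies in two tests of $\T(i)$. This event has probability $1-O(d^2N^{-\delta})$. The sums $s_k$, $k\in\T(i)$, become independent, and each of their laws changes by at most $N^{-\Omega(1)}$ in total variation. Hence~\eqref{harris} holds with the larger probabilities $P(f(s_k+x_{k,i})=f(s_k))$ in the denominators.

Let $\B'$ be the simple block whose $k$th test has the same intensities of amounts as the $k$th test of $\B$. Summing as before gives $nM(\B')\ge(1-o(1))m\ln m$. Also, $nI(\B')=\sum_kH(f(s_k))\ge H(f(\bs))$. By Proposition~\ref{prop:entropy}, $C_1(\theta)\ge R$.
\end{proof}

\section{Code Construction for SQGT}\label{sec:construction}
Let $R<C(\theta)$. By Remark~\ref{rem:basic}, there are $R'>R$ and a block $(b,\nu,\beta)$ with
\begin{equation}\label{slack}
I>R',\qquad(1-\theta)M/R'>\theta.
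\end{equation}
Let $\lambda$ be the mass of $\nu$. By continuity, we may assume that all $\nu(\x)/\lambda$ are multiples of $1/g$ for an integer $g$. List columns $\bv_0,\dots,\bv_{g-1}$, indexed modulo $g$, so that each $\x$ occurs $g\nu(\x)/\lambda$ times.

\subsection{The Score Function}
For $0<u\le1$, let $P_u(\cdot|\bk)$ be the law of $f(\bk+\bs_{u\nu})$, and let $\bk_u=\bs_\beta+\bs_{(1-u)\nu}$. One may think of $\bk_u$ as the part of the sum that the decoder already knows. With $D$ denoting relative entropy, define
\[
J(u)=\sum_{\x:\nu(\x)>0}\nu(\x)\,\E\,D\big(P_u(\cdot|\bk_u+\x)\,\|\,P_u(\cdot|\bk_u)\big).
\]
The following identity takes the place of the explicit Poisson integral in~\cite{SPOT26}.

\begin{prop}\label{prop:area}
The function $J$ is continuous on $(0,1]$, and $\int_0^1J(u)\,du=bI$.
\end{prop}
\begin{proof}
The support of $P_u(\cdot|\bk)$ does not depend on $u$. If $\nu(\x)>0$, it contains the support of $P_u(\cdot|\bk+\x)$. After truncating $\bk$ at $L$, all sums are finite, so $J$ is continuous. For bounded $F$,
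\begin{equation}\label{gen}
\frac d{du}\E F(\bs_{u\nu})=\sum_{\x}\nu(\x)\,\E[F(\bs_{u\nu}+\x)-F(\bs_{u\nu})].
\end{equation}
Let $h_u(\bk)$ be the entropy of $P_u(\cdot|\bk)$. Applying~\eqref{gen} to each outcome probability gives
\begin{align*}
\partial_uh_u(\bk)=\sum_{\x}\nu(\x)\Big[&D\big(P_u(\cdot|\bk+\x)\|P_u(\cdot|\bk)\big)\\
&+h_u(\bk+\x)-h_u(\bk)\Big].
\end{align*}
Now differentiate $\phi(u)=\E h_u(\bk_u)$. By~\eqref{gen}, the change in the law of $\bk_u$ cancels the last two terms. Thus $\phi'=J$, while $\phi(0+)=0$ and $\phi(1)=bI$.
\end{proof}

Since $J\ge0$, the lower limit of its Riemann sums is at least $bI$. By~\eqref{slack}, we can fix an integer $s$ and $\epsilon,\gamma>0$ with
\begin{equation}\label{riemann}
\frac1{\lambda s}\sum_{j=1}^sJ(j/s)+\ln(1-\epsilon)\ge(1+4\gamma)\frac{bR'}\lambda.
\end{equation}
For $u\in\{1/s,\dots,1\}$, the \emph{score} of a column $\x$, given a known part $\bk$ and an outcome $\mathbf z\in[Q]^b$, is
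\begin{equation}\label{score}
\psi=\ln\Big(\epsilon+(1-\epsilon)\frac{P_u(\mathbf z|\bk+\x)}{P_u(\mathbf z|\bk)}\Big).
\end{equation}
The ratio is read as one if its denominator vanishes. The score takes finitely many values, so $|\psi|\le B$ for a constant $B$.

\subsection{Probabilistic Construction}
Let $\ell\ge2s$ be a constant and let $t=\lfloor\sqrt{\ln m}\rfloor$. Let $\Delta\sim\lambda\ln(N/m)/(bR')$ be a multiple of $gt$. The subjects make the following choices independently.

\textbf{Labels:} For each $h\in[t]$ and each $\x$, a subject is a \emph{background} subject of kind $(h,\x)$ with probability $\beta(\x)/m$, these cases being exclusive. Otherwise it is \emph{ordinary}, and receives a uniform \emph{compartment} $a\in\mathbb Z_\ell$ and a uniform \emph{phase} $\tau\in\mathbb Z_g$.

\textbf{Main layers:} Each layer $r\in[\Delta]$ has $\ell$ groups, indexed by $\mathbb Z_\ell$. Each group has $\lceil m/(\ell\lambda)\rceil$ \emph{cells}, and each cell consists of $b$ tests. Let $h(r)=\lfloor rt/\Delta\rfloor$. A background subject of kind $(h(r),\x)$ enters every cell of the layer with column $\x$. An ordinary subject with label $(a,\tau)$ picks a uniform shift $j\in[s]$ and a uniform cell of group $a+j$, afresh in each layer. It enters that cell with column $\bv_{\tau+r}$.

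\textbf{Seed layers:} The \emph{seed} consists of the background subjects and compartments $0,\dots,s-1$. There are $\lceil A\ln N\rceil$ further layers of $\lceil sm/\ell\rceil$ tests each, where $A$ depends only on $\eta_1$. In each of them, every seed subject enters one uniform test with amount one.

This design is column-i.i.d. Its number of tests is
\[
(1+o(1))\Big(\frac{m\ln(N/m)}{R'}+\frac{As}\ell\,m\ln N\Big).
\]
We fix $\ell$ large enough that the design has rate $R$.

Let $\bc_h$ be the sum of the columns $\x$ of the positive subjects of the kinds $(h,\x)$. By Le Cam's bound, $(\bc_h)_{h\in[t]}$ is within distance $O(t^2/m)$ of $t$ independent copies of $\bs_\beta$. Hence the following hold w.h.p. The empirical law of the $\bc_h$, truncated at $L$, is within $o(1)$ of the law of $\bs_\beta$, truncated at $L$. There are $o(m)$ background positives. Each label $(a,\tau)$ has $(1+o(1))m/(\ell g)$ positives.

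We condition on $\D$ and on labels with these properties. The layers are then independent. Fix an ordinary subject and its cell in one layer. This cell draws on $s$ compartments. By Le Cam's bound, the contributions of the other positives from these compartments converge in total variation to $s$ independent copies of $\bs_{\nu/s}$. The convergence is uniform in the subject, the layer and the cell. We call this the \emph{Poisson limit}.

Let $\alpha>0$ be a small constant, specified below. For a set $\F$ of ordinary subjects, let $\partial\F$ consist of the ordinary subjects $i$ that share a cell with a member of $\F\setminus\{i\}$ in at least $\alpha\Delta$ layers.

\begin{prop}\label{prop:expand}
For every $\alpha>0$ there is $\delta>0$ such that, w.h.p., $|\partial\F|\le|\F|/2$ for all $\F$ with $|\F|\le\delta m$.
\end{prop}
\begin{proof}
Fix a non-empty $\F$ with $|\F|\le\delta m$ and a set $\W$ of $v=\lfloor|\F|/2\rfloor+1$ ordinary subjects. In each layer, reveal the cells of $\F\setminus\W$, and then those of $\W$ one at a time. A choice by a member of $\W$ is a \emph{hit} if its cell has already been revealed. Each choice is a hit with conditional probability at most $2\ell\lambda\delta$.

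In a layer, the number of members of $\W$ that share a cell with another member of $\F\cup\W$ is at most twice the number of hits. So $\W\subseteq\partial\F$ requires $\alpha\Delta v/2$ hits among $\Delta v$ choices. This has probability at most
\[
2^{\Delta v}(2\ell\lambda\delta)^{\alpha\Delta v/2}\le N^{-4v}
\]
for small $\delta$, since $\Delta=\Theta(\ln N)$. For each $v$ there are at most $N^{3v}$ pairs $(\F,\W)$. A union bound finishes the proof.
\end{proof}

\subsection{Decoding}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The decoder has three steps.

\textbf{Step 1 (seed):} In a seed layer, the number of other positives in the test of a given seed subject converges to $\Po(1)$. The probability of the outcome zero therefore differs by $P(\Po(1)=\eta_1-1)+o(1)$ between negative and positive subjects. Classify each seed subject by comparing its fraction of zero outcomes with the midpoint of the two limits. By Hoeffding's inequality, a suitable $A=A(\eta_1)$ makes each error probability at most $N^{-2}$. Thus, w.h.p., the decoder learns the seed exactly, and with it all the $\bc_h$.

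\textbf{Step 2 (approximate recovery):} Process the compartments $a=s,\dots,\ell-1$ in order. Consider a subject of compartment $a$, and a layer $r$ in which it has shift $j$. Put $u=(j+1)/s$. Let $\bk$ be $\bc_{h(r)}$ plus the columns of the declared positives in its cell that come from compartments $a+j-s+1,\dots,a-1$. Add the scores~\eqref{score} of its columns over all main layers. Declare it positive if the total is at least $(1+2\gamma)\ln(N/m)$.

Let the \emph{ideal total} be the one computed from the true positives. It is a sum of $\Delta$ independent bounded terms. Within the layers that use a given $\bc_h$, each subject uses every $\bv_\tau$ equally often.

For a positive subject, the outcome has law $P_u(\cdot|\bk+\x)$ in the Poisson limit. Also, $\psi$ is at least $\ln(1-\epsilon)$ plus the log-likelihood ratio. By~\eqref{riemann}, the ideal total has mean at least $(1+4\gamma-o(1))\ln(N/m)$. By Chebyshev's inequality, it falls below $(1+3\gamma)\ln(N/m)$ with probability $o(1)$.

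For a negative subject, the limiting law is $P_u(\cdot|\bk)$, so $\E e^\psi=1+o(1)$ in each layer. By Markov's inequality, the ideal total exceeds $(1+\gamma)\ln(N/m)$ with probability at most $(m/N)^{1+\gamma}N^{o(1)}=o(m/N)$.

Hence the set $\mathcal A$ of subjects with one of these two deviations has size $o(m)$ w.h.p. Take $\alpha$ so small that $2B\alpha\Delta<\gamma\ln(N/m)$. If $\F$ is the set of errors made so far, then all errors in the next compartment lie in $\mathcal A\cup\partial\F$. By Proposition~\ref{prop:expand}, the number of errors grows to at most $\frac32|\F|+|\mathcal A|$. Since $\ell$ is constant, Step~2 ends with $o(m)$ errors.

\textbf{Step 3 (exact recovery):} For each ordinary subject $i$ and each main layer, predict the outcome of its cell from the offset and the declared ordinary positives other than $i$. Declare $i$ positive if at least $\alpha\Delta$ predictions are wrong, and negative otherwise. Update all subjects simultaneously, and repeat $\lceil\log_2m\rceil+1$ times.

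Suppose first that the predictions use the true positives. A negative subject then has no wrong prediction. For a positive subject of phase $\tau$, the prediction in layer $r$ is right with probability $\pi_r+o(1)$, where $\pi_r=\pi(\bv_{\tau+r}|\bc_{h(r)})$. These events are independent, and
\[
\sum_r\ln\frac1{\pi_r}\sim\frac{\Delta bM}\lambda\sim\frac{(1-\theta)M}{R'}\ln N.
\]
For $0<z<1$, the probability of fewer than $2\alpha\Delta$ wrong predictions is at most
\[
z^{-2\alpha\Delta}\prod_r\big(\pi_r+z+o(1)\big).
\]
The $\pi_r$ are bounded away from zero. By~\eqref{slack}, choosing first $z$ and then $\alpha$ small makes this bound $N^{-\theta-\Omega(1)}=o(1/m)$. So, w.h.p., every ordinary positive has at least $2\alpha\Delta$ wrong predictions.

Now let $\F$ be the current set of errors. For $i\notin\partial\F$, using the declared positives in place of the true ones changes fewer than $\alpha\Delta$ predictions. Such a subject is classified correctly. By Proposition~\ref{prop:expand}, each round at least halves the number of errors, and none remain at the end.

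Given the labels and choices that define the matrix, one pass over the subjects costs $O(N\ln N)$ operations. There are $O(\ln N)$ passes.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:explicit}(ii)]
Use a simple block in the construction. There is no background, and each subject enters at most one test per layer. So the columns have weight $O(\ln N)$, and the tests of one layer are disjoint. Two tests of different layers both contain a given subject with probability $O(m^{-2})$. By the Chernoff bound, w.h.p.\ all overlaps are $O(N/m^2+\ln^2N)$. This is at most $N^{1-\delta}/m$ for $\delta=\min\{\theta,1-\theta\}/2$. Hence some realization of the design is both spread and reliable.
\end{proof}

\end{document}
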